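# Order-Optimal Mechanisms for Quantum Local Differential Privacy with Many Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum local differential privacy (QLDP) protects a quantum state before it leaves its owner. For one user, depolarizing noise is known to preserve the state best, and its fidelity decays exponentially with the number of qubits. Local privacy is intended for populations, however, where a collector can combine many noisy reports.

This paper determines how much a population helps. Each of $m$ users holds one copy of an arbitrary, possibly mixed, $N$-dimensional state, and an untrusted collector must output one copy of that state. Under pure $\varepsilon$-QLDP, the smallest worst-case infidelity and trace distance both equal, up to universal constant factors,
$$\min\left\{\frac{N}{e^\varepsilon+N-1},\ \frac{N^{3/2}}{2\sinh(\varepsilon/2)\sqrt m}\right\}$$
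for all $N\ge2$, $\varepsilon>0$ and $m\ge1$. The lower bound allows any finite amount of two-way quantum communication, provided that each user is private against all other parties together. The upper bound is non-interactive and uses a quantum version of subset selection. For $\varepsilon\le1$, a small constant error on $n$ qubits takes $\Theta(8^n/\varepsilon^2)$ users, whereas depolarizing noise takes $\Theta(16^n/\varepsilon^2)$. In the same range of $\varepsilon$, the utility of every protocol with $o(8^n/\varepsilon^2)$ users tends to zero as $n$ grows.

**Keywords:** Quantum Local Differential Privacy, Privacy-Utility Trade-off, Subset Selection, Interactive Protocols.

## 1 Introduction

Quantum cloud services and quantum networks receive states from clients who may not trust them. Quantum local differential privacy (QLDP) [1] addresses this situation. Each client randomizes its own state, so that no later measurement reveals much about it.

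Guan [2] asked how well such a mechanism can preserve the state, in worst-case fidelity and trace distance. Among unital $\varepsilon$-QLDP mechanisms in dimension $N=2^n$, depolarizing noise is optimal, with utility $e^\varepsilon/(e^\varepsilon+N-1)$. Nuradha, Bhalerao and Leditzky [3] removed the unitality assumption. Since this utility decays exponentially in $n$, Guan concluded that pure QLDP can be too restrictive beyond a few qubits.

These results concern a single report. A single classical report is equally poor. Classical local privacy is useful because a collector combines reports from many users, and for that purpose randomized response is often far from the best mechanism [4, 5]. This raises two questions about the quantum setting:

1. How many users are needed before a collector can deliver their state with high utility?
2. Which mechanism should the users apply, and can interaction with the collector help?

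We keep the two utilities of [2], including the worst case over all mixed states, and let $m$ users each hold one copy of the state $\rho$. Mixed states are the natural case. If users draw their private states independently from an unknown ensemble, then $\rho$ is its average, and the output should look like a fresh member of the population.

The main difficulty is the lower bound. The collector outputs one quantum system and need not learn $\rho$. That system holds at most $\log_2N$ bits about $\rho$, so the packing arguments used for tomography do not apply. Indeed, without privacy one user suffices. We instead show that the map from $\rho$ to the output satisfies a second-order differential inequality, which no map close to the identity can satisfy unless $m$ is large.

The contributions of this paper are the following:

1. *Determining* the optimal error for both utilities, up to universal constants, for every dimension, privacy level and number of users. The result covers interactive quantum protocols in which each user is private against everyone else (Theorem 3).
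2. *Constructing* a quantum subset selection mechanism that attains this error without interaction, whenever the population is large enough to help (Theorem 2).
3. *Showing* that, for $\varepsilon\le1$ and small error, depolarizing noise and all protocols with classical messages need $\Omega(N)$ times more users (Theorem 4).
4. *Establishing* that, for $\varepsilon\le1$ and fixed $\delta>0$, the utility remains exponentially small in $n$ with up to $N^{3-\delta}/\varepsilon^2$ users (Theorem 5).

### 1.1 Related Works

**One Report versus Many Reports.** Depolarizing noise is optimal for one report under QLDP [2, 3] and under its entanglement-assisted variant [6]. Work on many reports has studied classical conclusions, such as expectation values [3], statistical queries [7] and property tests [8]. Quantum mechanisms for classical data are optimized in [9, 10]. In our problem both the data and the output are quantum. It is a local, quantum counterpart of private sampling [11].

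**Purity Amplification versus State Recovery.** Purity amplification [12, 13] extracts the principal eigenvector from noisy copies. It recovers a pure state from $m$ depolarized copies with error $O(1/m)$, for fixed dimension and noise. We optimize the noise as well, and ask for the whole mixed state. The error then decays as $1/\sqrt m$. Thus pure states, which are the worst case for one user, are no longer the worst case for a large population.

**Existing versus New Techniques.** Fisher information was used to limit quantum outputs by Marvian [14], and our integration against a smooth prior follows the van Trees method [15]. Our monogamy lemma uses the sequential measurement argument of Brandão and Harrow [16], with entropy replaced by the square-root potential from bandit theory [17]. Our collector uses the random purification channel [18], in the form of [19], followed by Hayashi's measurement [20]. That combination is due to [21]. To our knowledge, the differential inequality and the use of antisymmetric tensors to extend subset selection [4, 5] to quantum inputs are new.

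## 2 Preliminaries

This section fixes notation and recalls the facts that we use.

### 2.1 Quantum States

All spaces are finite-dimensional, and $\mathcal H$ has dimension $N\ge2$. For a unit vector we write $\phi=|\phi\rangle\langle\phi|$. The operator, trace and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The letters $c$ and $C$ denote positive universal constants, whose values may change.

Fidelity and trace distance are $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. The Fuchs–van de Graaf inequality gives $1-F\le2T$. If a measurement outcome has probabilities $x$ and $y$ in the two states, monotonicity of fidelity gives
$$\sqrt F\le\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1-\tfrac12(\sqrt x-\sqrt y)^2.\tag{1}$$

### 2.2 Quantum Mechanisms

A mechanism is a completely positive, trace-preserving map. Its output space may differ from its input space. Throughout, $\varepsilon>0$ and
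$$\gamma=e^\varepsilon,\qquad s=\frac{(\gamma-1)^2}{\gamma}=4\sinh^2(\varepsilon/2).$$

**Definition 1** ([1, 2]). A mechanism $\mathcal N$ is *$\varepsilon$-QLDP* if $\mathcal N(\rho)\le\gamma\,\mathcal N(\sigma)$ for all states $\rho,\sigma$.

Equivalently, changing the input multiplies the probability of any measurement outcome by at most $\gamma$.

### 2.3 Gaussian Matrices

We use two standard bounds [22, Sections 4.4 and 4.6]. Their complex versions follow by separating real and imaginary parts.

- **(G1)** A standard Gaussian vector $G$ in the space of $d\times d$ Hermitian matrices, with the Hilbert–Schmidt inner product, satisfies $\mathbb E\|G\|\le C\sqrt d$.
- **(G2)** An $N\times r$ matrix $G$ of independent standard complex Gaussians, with $r\le N$, satisfies $\mathbb E\|G^\dagger G/N-I\|^2\le Cr/N$.

## 3 Quantum Threat Model

There are $m$ users and one collector. Each user starts with an input system $\mathcal H$. The collector exchanges quantum messages with the users for finitely many rounds, and then outputs a system $\mathcal H$. All parties may keep quantum memory, and users may be contacted repeatedly. Empty messages allow the collector to choose adaptively whom to contact. Any shared randomness or entanglement is distributed through the collector. The execution defines a mechanism $\mathcal A$ from $\mathcal H^{\otimes m}$ to $\mathcal H$.

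The adversary controls the collector and all users except one, and it may deviate from the protocol.

**Definition 2.** A protocol is *$\varepsilon$-QLDP* if, for every user and every adversary controlling the other parties, the map from that user's input to the adversary's final state is $\varepsilon$-QLDP.

In a *non-interactive* protocol, each user simply sends the output of an $\varepsilon$-QLDP mechanism. General protocols have almost the same form, by the Choi representation of interactive strategies [23].

**Lemma 1.** *Every $\varepsilon$-QLDP protocol can be written as $\mathcal A=\mathcal L\circ(\mathcal C_1\otimes\cdots\otimes\mathcal C_m)$, where each $\mathcal C_\ell$ is an $\varepsilon$-QLDP mechanism and $\mathcal L$ is completely positive. If all messages are classical, the outputs of each $\mathcal C_\ell$ are diagonal in a fixed basis.*

The map $\mathcal L$ need not preserve trace. All proofs are given in the appendix.

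## 4 QLDP with Many Users

This section first bounds the influence of the users on the output of an arbitrary protocol. It then introduces the mechanism that we will show to be optimal.

### 4.1 Evaluating the Influence of the Users

Fix an $\varepsilon$-QLDP protocol $\mathcal A$, a state $\pi$, and a subspace $V\subseteq\mathcal H$ with dimension $d$ and projector $P$. For Hermitian $Y$ supported on $V$, put
$$\rho_Y=Y+(1-\operatorname{tr}Y)\pi,\qquad\omega(Y)=\mathcal A(\rho_Y^{\otimes m}).$$
The map $\omega$ is a polynomial. Let $\{E_a\}$ be an orthonormal basis of the Hermitian matrices on $V$, and let $\partial_a$ be the derivative along $E_a$.

The next lemma expresses the derivatives of $\omega$ through operators that play the role of classical score functions.

**Lemma 2.** *Suppose that $\rho_Y$ is a state. There are a state $\xi$ on $\mathcal H\otimes B_1\otimes\cdots\otimes B_m$, with marginal $\omega(Y)$ on $\mathcal H$, and Hermitian operators $K_\ell$ supported on $V\otimes B_\ell$, with the following properties. Write $K=\sum_\ell K_\ell$.*

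*(a) For every matrix $O$ on $\mathcal H$,*
$$\operatorname{tr}(\xi KO)=\sum_a\operatorname{tr}(E_aO\,\partial_a\omega),$$
$$\sum_{\ell\ne\ell'}\operatorname{tr}(\xi OK_\ell K_{\ell'}O)=\sum_{a,b}\operatorname{tr}(OE_aE_bO\,\partial_a\partial_b\omega).$$

*(b) For every unit vector $\phi\in V$, we have $\langle\phi|K_\ell^2|\phi\rangle\le d(\gamma-1)^2I$.*

*(c) If $\pi\le2\rho_Y$, then $-2P\le K_\ell\le d\gamma P$.*

Part (a) accounts for every term of $K^2$ except $\sum_\ell K_\ell^2$. Part (c), which comes from complete positivity, controls this sum when $\varepsilon$ is large.

For small $\varepsilon$ we need part (b). By itself it only covers states in which the output is not entangled with $B_\ell$. The output cannot be strongly entangled with many systems at once, and the following lemma makes this precise.

**Lemma 3 (Monogamy).** *Let $M_\ell\ge0$ act on $\mathbb C^d\otimes B_\ell$, and suppose that $\langle\phi|M_\ell|\phi\rangle\le I$ for all unit vectors $\phi\in\mathbb C^d$. Then, whatever the dimensions of the $B_\ell$,*
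$$\Big\|\sum_{\ell=1}^mM_\ell\Big\|\le m+3\sqrt{md^3}.$$

### 4.2 Quantum Subset Selection

Classical subset selection reports a random $k$-subset of the alphabet, favoring subsets that contain the input by a factor $\gamma$. Its quantum analogue should do this in every basis at once.

For a matrix $X$ on $\mathcal H$, let $\widehat X$ be the sum of $X$ acting on each factor of a tensor power of $\mathcal H$. This operator preserves the antisymmetric subspace $\wedge^k\mathcal H$.

**Definition 3.** For $1\le k\le N-1$, *quantum subset selection* is the map with output space $\wedge^k\mathcal H$ given by
$$\mathcal N_k(X)=\frac{\operatorname{tr}(X)I+(\gamma-1)\widehat X}{\binom Nk+(\gamma-1)\binom{N-1}{k-1}}.$$

The case $k=1$ is exactly the optimal depolarizing mechanism of [2].

**Lemma 4.** *The map $\mathcal N_k$ is an $\varepsilon$-QLDP mechanism. For every state $\rho$ it satisfies $\operatorname{tr}[\widehat X\mathcal N_k(\rho)]=\operatorname{tr}[X(pI+\Delta\rho)]$, where*
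$$\Delta=\frac{(\gamma-1)k(N-k)}{(N-1)(k\gamma+N-k)},\qquad p=\frac{k-\Delta}{N}.$$
*For $k=k^*:=\lceil N/(\gamma+1)\rceil$, we have $\Delta\ge(\gamma-1)/(4\gamma)$ and $p\le2/\gamma$.*

The signal $\Delta$ is therefore bounded below independently of $N$. For depolarizing noise it is only $(\gamma-1)/(\gamma+N-1)$.

## 5 Optimal Mechanisms for Utilities

This section states the two optimization problems and solves both up to constant factors in the error.

### 5.1 Choices of Utilities

**Definition 4.** The *fidelity utility* and *anti-trace distance utility* of a protocol are
$$F(\mathcal A)=\min_\rho F\big(\mathcal A(\rho^{\otimes m}),\rho\big),\qquad \hat T(\mathcal A)=1-T(\mathcal A),$$
where $T(\mathcal A)=\max_\rho T(\mathcal A(\rho^{\otimes m}),\rho)$. Both extrema range over all states on $\mathcal H$.

For $m=1$ these are the utilities of [2].

**Problem 1.** Minimize $1-F(\mathcal A)$ over all $m$-user $\varepsilon$-QLDP protocols.

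**Problem 2.** Minimize $T(\mathcal A)$ over the same protocols.

The answers are expressed through
$$R=\min\left\{\frac N{\gamma+N-1},\sqrt{\frac{N^3}{ms}}\right\},\qquad m_0=\frac{N(\gamma+N-1)^2}{s}.$$
The second term of $R$ is the minimum exactly when $m\ge m_0$. Note that $m_0\ge N\gamma$ and $m_0\ge N^3/s$.

### 5.2 Optimal Mechanisms

We begin with the lower bound. The next lemma converts a bound on $\sum_\ell K_\ell^2$ into a loss of fidelity.

**Lemma 5.** *In Lemma 2, take $d=\lfloor N/2\rfloor$ and $\pi=(I-P)/(N-d)$. Suppose that there are numbers $\beta\in\mathbb R$ and $H>0$ such that*
$$\sum_\ell K_\ell^2\le\beta K+HP$$
*for every $Y\ge0$ with $\operatorname{tr}Y\le1/2$. Then*
$$1-F(\mathcal A)\ge c\min\left\{1,\frac{d^2}{\sqrt{H+\beta^2}}\right\}.$$

For $m\ge m_0$, Lemmas 2 and 3 supply $H+\beta^2=O(mds)$ at every privacy level.

**Theorem 1.** *Every $m$-user $\varepsilon$-QLDP protocol satisfies $1-F(\mathcal A)\ge cR$.*

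For the upper bound, every user applies $\mathcal N_k$. The collector measures the reports jointly and obtains an unbiased Hermitian estimate of $\rho$. It removes the negative eigenvalues, renormalizes, and prepares the resulting state. Only the bias caused by this correction contributes to the error.

**Theorem 2.** *For every $1\le k\le N-1$, there is a non-interactive protocol using $\mathcal N_k$ with*
$$T(\mathcal A)\le\frac{\sqrt{2N^3(mp+N)}}{m\Delta}.$$
*For $k=k^*$ and $m\ge N\gamma$, this is at most $10\sqrt{N^3/(ms)}$.*

Together, the two theorems give our main result.

**Theorem 3.** *There is a universal constant $c>0$ such that, for all $N\ge2$, $\varepsilon>0$ and $m\ge1$,*
$$cR\le\inf_{\mathcal A}\,[1-F(\mathcal A)]\le2\inf_{\mathcal A}T(\mathcal A)\le20R,$$
*where the infima range over all $m$-user $\varepsilon$-QLDP protocols. The upper bound is met by forwarding one depolarized report when $m<m_0$, and by quantum subset selection with $k=k^*$ when $m\ge m_0$.*

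In particular, interaction improves the error by at most a constant factor.

**Remark 1.** When $e^\varepsilon\le N$ and $m\ge m_0$, the collector's classical estimate is itself within expected trace distance $15R$ of $\rho$ (Appendix A.7). In this range, delivering a single copy of the state costs as many users as learning its full description, up to a constant factor.

## 6 Analytical Evaluation

We now examine the result from three sides: the choice of mechanism, the trade-off with the population size, and the number of qubits.

### 6.1 Utility Optimization

At high privacy, neither depolarizing noise nor measuring the input comes close to the optimum.

**Theorem 4.** *Let $\varepsilon\le1$, and let $\mathcal A$ be an $\varepsilon$-QLDP protocol. Suppose that either $\mathcal A$ is non-interactive and all users apply the depolarizing mechanism $\mathcal N_1$, or all its messages are classical. Then*
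$$1-F(\mathcal A)\ge c\min\left\{1,\frac{N^2}{\varepsilon\sqrt m}\right\}.$$
*Some protocol using $\mathcal N_1$ achieves $T(\mathcal A)\le4N^2/(\varepsilon\sqrt m)$.*

For $\varepsilon\le1$ and an error $\eta$ below a universal constant, the numbers of users compare as follows.

| Protocols | Users needed |
|---|---|
| All protocols, attained by $\mathcal N_{k^*}$ | $\Theta(N^3/(\varepsilon^2\eta^2))$ |
| Depolarizing noise | $\Theta(N^4/(\varepsilon^2\eta^2))$ |
| Classical messages | $\Omega(N^4/(\varepsilon^2\eta^2))$ |

### 6.2 Trade-off

Theorem 3 has two regimes. Up to $m_0$ users, no protocol reduces the one-user error of [2] by more than a constant factor. This range is long at every privacy level, because $(\gamma+N-1)^2\ge4N(\gamma-1)$ gives $m_0\ge4N^2$.

Beyond $m_0$, the error falls as $1/\sqrt m$. For every $\varepsilon>0$ and $\eta<cN/(\gamma+N-1)$, the number of users needed for error $\eta$ is
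$$\Theta\left(\frac{N^3}{\eta^2\sinh^2(\varepsilon/2)}\right).$$

### 6.3 Qubit Number

At high privacy, Theorem 1 only shows that a small population has error above a constant. In fact its utility is close to zero.

**Theorem 5.** *For $\varepsilon\le1$, every $m$-user $\varepsilon$-QLDP protocol satisfies*
$$\max\{F(\mathcal A),\hat T(\mathcal A)\}\le C\left(\frac{m\varepsilon^2+N}{N^3}\right)^{1/10}.$$

Let $N=2^n\to\infty$ with $\varepsilon\le1$. Both optimal utilities tend to $0$ if $m\varepsilon^2/8^n\to0$. By Theorem 3, both tend to $1$ if $m\varepsilon^2/8^n\to\infty$. The exponential decay observed in [2] therefore persists for every population of size at most $8^{(1-\delta)n}/\varepsilon^2$, for fixed $\delta>0$.

## 7 Conclusion

We have determined, up to universal constants, the smallest error with which any number of users can deliver a quantum state under pure QLDP. Forwarding one depolarized report is optimal in this sense until the population reaches $m_0$. After that, quantum subset selection is optimal, even among interactive quantum protocols.

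Several questions remain. Our constants are far apart, and we do not claim that the exponent $1/10$ in Theorem 5 is sharp. We count users only: for constant $\varepsilon$, a report of $\mathcal N_{k^*}$ has $\Theta(N)$ qubits, and we make no claim of computational efficiency. Approximate $(\varepsilon,\delta)$-privacy is not covered.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* Consider the adversary that sends user $\ell$ half of a fresh maximally entangled state as each message. It keeps the other halves and all replies. Let $\mathcal C_\ell(\rho)$ be its final state on input $\rho$. By Definition 2, $\mathcal C_\ell$ is an $\varepsilon$-QLDP mechanism. If the user measures incoming messages in a fixed basis and replies classically, this state is diagonal.

Now run the honest collector on the stored replies. Whenever it would send a message, project that message and the corresponding stored half onto the maximally entangled vector. By the teleportation identity, this delivers the message to the user, up to a constant factor. After rescaling, these operations form a completely positive map $\mathcal L$ that reproduces $\mathcal A$. ∎

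### A.2 Proof of Lemma 2

*Proof.* Use the representation of Lemma 1 and put $C_\ell=\mathcal C_\ell(\rho_Y)$. By privacy, all output states of $\mathcal C_\ell$ have the same support. We restrict to it, so that $C_\ell$ is invertible. Let $B_\ell$ be a copy of this space, and define
$$|c_\ell\rangle=(C_\ell^{1/2}\otimes I)\sum_i|i,i\rangle,\qquad\Phi_\ell(X)=\big(C_\ell^{-1/2}\mathcal C_\ell(X)C_\ell^{-1/2}\big)^{\mathsf T},$$
with $\Phi_\ell(X)$ acting on $B_\ell$. Then $\Phi_\ell(\rho_Y)=I$ and $\operatorname{tr}_{B_\ell}[\Phi_\ell(X)|c_\ell\rangle\langle c_\ell|]=\mathcal C_\ell(X)$.

Let $\xi=(\mathcal L\otimes\mathrm{id})(\bigotimes_\ell|c_\ell\rangle\langle c_\ell|)\ge0$. For all matrices $O,X_1,\dots,X_m$,
$$\operatorname{tr}\big[\xi\,(O\otimes\Phi_1(X_1)\otimes\cdots\otimes\Phi_m(X_m))\big]=\operatorname{tr}\big[O\,\mathcal A(X_1\otimes\cdots\otimes X_m)\big].\tag{2}$$
In particular, $\xi$ is a state with marginal $\omega(Y)$. Set
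$$K_\ell=\sum_aE_a\otimes\Phi_\ell\big(E_a-\operatorname{tr}(E_a)\pi\big).$$
Since $\rho_Y$ is affine in $Y$, part (a) follows from (2) and the product rule.

For (b), note that for $u,v\in V$,
$$\langle u|K_\ell|v\rangle=\Phi_\ell\big(|v\rangle\langle u|-\langle u|v\rangle\pi\big).\tag{3}$$
For states $\sigma,\sigma'$, privacy gives $0\le\Phi_\ell(\sigma)\le\gamma I$ and $\Phi_\ell(\sigma-\sigma')\le(1-1/\gamma)\Phi_\ell(\sigma)$. Exchanging the two states, we conclude that
$$\|\Phi_\ell(\sigma-\sigma')\|\le\gamma-1.\tag{4}$$
For orthonormal $u,v$, we can write $|v\rangle\langle u|=(X+iX')/2$, where $X$ and $X'$ are each a difference of two pure states. By (3) and (4), every block of $K_\ell$ in an orthonormal basis of $V$ has norm at most $\gamma-1$. A basis containing $\phi$ gives (b).

For (c), write $K_\ell=J-P\otimes\Phi_\ell(\pi)$, where $J=\sum_{u,v}|u\rangle\langle v|\otimes\Phi_\ell(|v\rangle\langle u|)$ and the sum is over an orthonormal basis of $V$. The full transpose of $J$ is the Choi matrix of a completely positive map, so $J\ge0$. The norm of a positive block matrix is at most the sum of the norms of its diagonal blocks, so $\|J\|\le d\gamma$. Finally, $\pi\le2\rho_Y$ gives $0\le\Phi_\ell(\pi)\le2I$. ∎

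### A.3 Proof of Lemma 3

*Proof.* It suffices to bound $\sum_\ell\operatorname{tr}(\xi M_\ell)$ for a full-rank state $\xi$. Write $M_\ell(\phi)=\langle\phi|M_\ell|\phi\rangle$.

For $\ell=1,\dots,m$ in turn, draw an independent Haar vector $\phi_\ell$ and measure $B_\ell$ with $\{M_\ell(\phi_\ell),I-M_\ell(\phi_\ell)\}$. Let $o_\ell\in\{1,0\}$ be the outcome. Let $\sigma_\ell>0$ be the conditional state of $\mathbb C^d$ after step $\ell$, and let $\sigma_0$ be its initial state. Given the past and $\phi_\ell$, the mean of $\sigma_\ell$ is $\sigma_{\ell-1}$. Put
$$x_\ell=\langle\phi_\ell|\sigma_{\ell-1}|\phi_\ell\rangle,\qquad y_\ell=\langle\phi_\ell|\sigma_\ell|\phi_\ell\rangle.$$

Condition on the first $\ell-1$ steps, and let $\tau$ be the resulting state of $\mathbb C^d\otimes B_\ell$. The product $\sigma_{\ell-1}\otimes\tau_{B_\ell}$ gives $M_\ell$ expectation at most $1$, and it has the same marginal on $B_\ell$ as $\tau$. The Haar second-moment formula reads
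$$M_\ell=d(d+1)\,\mathbb E_\phi[\phi\otimes M_\ell(\phi)]-I\otimes\operatorname{tr}_{\mathbb C^d}M_\ell.$$
Pair it with $\tau-\sigma_{\ell-1}\otimes\tau_{B_\ell}$ and average over the past. Since $\mathbb E(y_\ell-x_\ell)=0$, we obtain
$$\operatorname{tr}(\xi M_\ell)\le1+d(d+1)\,\mathbb E[o_\ell(y_\ell-x_\ell)]\le1+\frac{d(d+1)}2\,\mathbb E|y_\ell-x_\ell|.\tag{5}$$

Next define
$$g_\ell=\big\|(\sigma_\ell^{1/2}-\sigma_{\ell-1}^{1/2})\sigma_{\ell-1}^{-1/4}\big\|_2^2=\operatorname{tr}(\sigma_{\ell-1}^{-1/2}\sigma_\ell)-2\operatorname{tr}\sigma_\ell^{1/2}+\operatorname{tr}\sigma_{\ell-1}^{1/2}.$$
Its mean is $2\,\mathbb E(\operatorname{tr}\sigma_{\ell-1}^{1/2}-\operatorname{tr}\sigma_\ell^{1/2})$, so $\sum_\ell\mathbb Eg_\ell\le2\sqrt d$. Moreover,
$$|\sqrt{y_\ell}-\sqrt{x_\ell}|\le\|(\sigma_\ell^{1/2}-\sigma_{\ell-1}^{1/2})|\phi_\ell\rangle\|\le\sqrt{g_\ell}\,\|\sigma_{\ell-1}^{1/4}|\phi_\ell\rangle\|\le\sqrt{g_\ell}\,x_\ell^{1/4}.$$
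Multiply by $\sqrt{x_\ell}+\sqrt{y_\ell}$ and apply Cauchy–Schwarz. Using $\mathbb E[y_\ell\sqrt{x_\ell}]=\mathbb Ex_\ell^{3/2}$, we get
$$\mathbb E|y_\ell-x_\ell|\le2\big(\mathbb Eg_\ell\cdot\mathbb Ex_\ell^{3/2}\big)^{1/2}.$$
Since $\mathbb Ex_\ell=1/d$ and $\mathbb Ex_\ell^2\le2/(d(d+1))$, we have $\mathbb Ex_\ell^{3/2}\le\sqrt{2/(d^2(d+1))}$. Summing (5) now gives
$$\sum_\ell\operatorname{tr}(\xi M_\ell)\le m+\big(2d(d+1)\big)^{3/4}\sqrt m\le m+3\sqrt{md^3}.\qquad∎$$

### A.4 Proof of Lemma 4

*Proof.* On $\wedge^k\mathcal H$, the operator $\widehat X$ is the compression of $kX\otimes I^{\otimes(k-1)}$. Hence $\mathcal N_k$ is completely positive.

Take an eigenbasis of $\rho$ with eigenvalues $\rho_i$. It gives a basis $|S\rangle$ of $\wedge^k\mathcal H$ indexed by $k$-subsets, and $\widehat\rho|S\rangle=\sum_{i\in S}\rho_i|S\rangle$. Thus $\operatorname{tr}\widehat\rho=\binom{N-1}{k-1}$ and $0\le\widehat\rho\le I$. These facts prove trace preservation and $\varepsilon$-QLDP.

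The state $\mathcal N_k(\rho)$ is diagonal in this basis, and $\langle S|\widehat X|S\rangle=\sum_{i\in S}X_{ii}$. By symmetry, $\Pr[i\in S]$ is an affine function of $\rho_i$, the same for all $i$. Its value at $\rho_i=1$ is $p_1=k\gamma/(k\gamma+N-k)$, and its sum over $i$ is $k$. It therefore equals $p+\Delta\rho_i$.

Now let $k=k^*$. Then $p_1\ge1/2$ and $N-k\ge(N-1)/2$, so
$$\Delta=p_1\frac{\gamma-1}\gamma\,\frac{N-k}{N-1}\ge\frac{\gamma-1}{4\gamma}.$$
Also, $(N-1)p=(k-1)+(1-p_1)$. The first term is at most $(N-1)/\gamma$, because $(k-1)(\gamma+1)<N$. The second is at most $(N-k)/(k\gamma)\le(N-1)/\gamma$. ∎

### A.5 Proof of Lemma 5

*Proof.* **Step 1: a differential inequality.** Define
$$D_1\omega=\sum_a\operatorname{tr}(E_a\partial_a\omega),\qquad D_2\omega=\sum_{a,b}\operatorname{tr}(E_aE_b\partial_a\partial_b\omega).$$
For real $t$, expand $\operatorname{tr}[\xi(K-(t+\beta/2)P)^2]\ge0$. Lemma 2(a) and the hypothesis give
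$$2t\,D_1\omega\le D_2\omega+(2t^2+H')\operatorname{tr}(P\omega),\qquad H'=H+\beta^2,\tag{6}$$
for all $Y\ge0$ with $\operatorname{tr}Y\le1/2$. Let $f(Y)=P\omega(Y)P-Y$ be the error on $V$. Then $D_1\omega=d^2+D_1f$ and $D_2\omega=D_2f$.

**Step 2: smoothing.** Let $G$ be a standard Gaussian Hermitian matrix on $V$. By (G1), there is a universal $\Lambda\ge3$ with $\Pr[\|G\|\le(\Lambda-2)\sqrt d]\ge1/2$. Put
$$\chi(G)=\min\big\{1,\big(1+(\Lambda-2)\sqrt d-\|G\|\big)_+\big\},\qquad U(G)=\chi(G)G-\nabla\chi(G).$$
The function $\chi$ is 1-Lipschitz in Hilbert–Schmidt norm, and $\mathbb E\chi\ge1/2$. Almost everywhere, $\|U\|\le\Lambda\sqrt d$. Both $\chi$ and $U$ vanish when $\|G\|>\Lambda\sqrt d$.

Take independent copies $G_1,G_2$, with associated $\chi_i$ and $U_i$, and set
$$\theta=\min\Big\{\frac14,\frac{d^2}{7\sqrt{H'}}\Big\},\qquad h=\frac{\theta}{2\Lambda d^{3/2}},\qquad Y=\frac\theta dP+h(G_1+G_2).$$
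When both $\|G_i\|\le\Lambda\sqrt d$, we have $Y\ge0$ and $\operatorname{tr}Y\le2\theta$. Gaussian integration by parts gives
$$\mathbb E[\chi_1\chi_2D_1f]=h^{-1}\mathbb E[\chi_2\operatorname{tr}(U_1f)],\qquad\mathbb E[\chi_1\chi_2D_2f]=h^{-2}\mathbb E[\operatorname{tr}(U_1U_2f)].\tag{7}$$
In the second identity we integrate once in each $G_i$.

Let $\kappa=1/(200\Lambda^4)$. Suppose that $\|f(Y)\|_1\le\kappa\theta$ for all $Y\ge0$ with $\operatorname{tr}Y\le2\theta$. On this set $\operatorname{tr}(P\omega)\le3\theta$. The two quantities in (7) are at most $2\Lambda^2\kappa d^2$ and $4\Lambda^4\kappa d^4/\theta$ in absolute value.

Multiply (6) by $\chi_1\chi_2$, take expectations, and divide by $\mathbb E\chi_1\chi_2\ge1/4$. For $t>0$ this yields
$$2td^2(1-8\Lambda^2\kappa)\le\frac{16\Lambda^4\kappa d^4}{\theta}+3\theta(2t^2+H').$$
Choose $t=d^2/(6\theta)$ and multiply by $\theta/d^4$. Then
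$$\frac16\le19\Lambda^4\kappa+\frac{3H'\theta^2}{d^4}\le\frac{19}{200}+\frac3{49}<\frac16,$$
a contradiction. Hence $\|f(Y)\|_1>\kappa\theta$ for some $Y\ge0$ with $\operatorname{tr}Y\le2\theta$.

**Step 3: fidelity.** For this $Y$, there is a projector $\Pi\le P$ such that $x=\operatorname{tr}(\Pi\rho_Y)$ and $y=\operatorname{tr}(\Pi\omega)$ differ by some $u\ge\kappa\theta/2$. Since $x\le2\theta$,
$$(\sqrt x-\sqrt y)^2\ge\frac{u^2}{2(x+y)}\ge\frac{u^2}{8\theta+2u}\ge\frac{\kappa^2\theta}{36}.$$
By (1), $1-F(\mathcal A)\ge\kappa^2\theta/72$. ∎

### A.6 Proof of Theorem 1

*Proof.* If $m<m_0$, add users whom the collector ignores, until there are $\lceil m_0\rceil\le2m_0$. This changes $R$ by a factor of at most $\sqrt2$. So assume $m\ge m_0$, and take $d$ and $\pi$ as in Lemma 5.

Suppose first that $\gamma\ge2$, so that $\gamma\le4s$. Lemma 2(c)'s hypothesis holds because $\operatorname{tr}Y\le1/2$. Therefore $(K_\ell+2P)(d\gamma P-K_\ell)\ge0$, that is,
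$$K_\ell^2\le(d\gamma-2)K_\ell+2d\gamma P.$$
We may take $\beta=d\gamma-2$ and $H=2md\gamma$. Since $m\ge d\gamma$, we get $H+\beta^2\le3md\gamma\le12mds$.

Suppose next that $\gamma<2$. Then $s\le1/2$ and $m\ge N^3/s\ge d^3$. By Lemmas 2(b) and 3, we may take $\beta=0$ and
$$H=d(\gamma-1)^2\big(m+3\sqrt{md^3}\big)\le8mds.$$

In both cases Lemma 5 gives $1-F(\mathcal A)\ge c\min\{1,\sqrt{d^3/(ms)}\}$. The result follows from $d\ge N/3$ and $R\le1$. ∎

### A.7 Proof of Theorem 2

*Proof.* **Step 1: the measurement.** View the $m$ reports as a state on $\mathcal H^{\otimes q}$, where $q=mk$. Permute the $q$ factors uniformly at random, and call the result $\tau$. This does not change the distribution of any observable $\widehat X$.

Let $\mathcal H'$ be a copy of $\mathcal H$. Let $\Pi_s$ project onto the symmetric subspace of $(\mathcal H\otimes\mathcal H')^{\otimes q}$, and let $Q$ be its partial trace over the primed factors. The operator $Q$ is a linear combination of permutations and commutes with all permutations. It is positive definite, being proportional to $\int(\operatorname{tr}_{\mathcal H'}u)^{\otimes q}\,du$, where $u$ is a Haar pure state.

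The collector applies the mechanism
$$\tau\longmapsto\tilde\tau=\Pi_s(Q^{-1/2}\tau Q^{-1/2}\otimes I)\Pi_s.$$
Since $\tau$ commutes with permutations, $\tilde\tau=(\tau Q^{-1}\otimes I)\Pi_s$, and its unprimed marginal is $\tau$.

The collector then performs the measurement $\{\operatorname{tr}(\Pi_s)\,u^{\otimes q}\,du\}$ on the symmetric subspace, and computes
$$W=(q+N^2)\operatorname{tr}_{\mathcal H'}u\ge0.$$

**Step 2: moments.** Fix a Hermitian $X$ and an eigenbasis of $X\otimes I$, with eigenvalues $x_1,\dots,x_{N^2}$. Averaging over the phases of the coordinates $u_i$ shows that the law of $(|u_i|^2)_i$ is a mixture. One first draws occupation numbers $(n_i)$ from $\tilde\tau$, and then draws from the Dirichlet law with parameters $(n_i+1)$.

Given $(n_i)$, the variable $\operatorname{tr}(XW)$ has mean $\sum_ix_i(n_i+1)$ and variance at most $\sum_ix_i^2(n_i+1)$. The sum $\sum_ix_in_i$ is distributed as $\widehat X$ in the state $\tau$. With $b=mp+N$, Lemma 4 gives
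$$\overline W:=\mathbb EW=bI+m\Delta\rho,\qquad\operatorname{Var}\operatorname{tr}(XW)\le\operatorname{Var}_\tau\widehat X+\operatorname{tr}(X^2\overline W).$$

Work in an eigenbasis of $\rho$. Let $\{E_a\}$ consist of the matrices $|i\rangle\langle i|$ and, for $i<j$, the matrices $(z|i\rangle\langle j|+\bar z|j\rangle\langle i|)/\sqrt2$ with $z\in\{1,\sqrt{-1}\}$. For every $k$-subset $S$,
$$\langle S|(\widehat{E_a})^2|S\rangle\le\langle S|\widehat{E_a^2}|S\rangle.$$
Indeed, for a diagonal $E_a$ the two sides agree. For an off-diagonal one, the right side is $|S\cap\{i,j\}|/2$, while the left side is $1/2$ if this intersection has one element and $0$ otherwise.

The reports are independent and diagonal in the basis $|S\rangle$. Hence $\operatorname{Var}_\tau\widehat{E_a}\le\operatorname{tr}(E_a^2\overline W)$, and
$$\zeta^2:=\sum_a\frac{[\operatorname{tr}E_a(W-\overline W)]^2}{\operatorname{tr}(E_a^2\overline W)}\quad\text{satisfies}\quad\mathbb E\zeta^2\le2N^2.$$
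Because $\overline W$ is diagonal, $\sum_a[\operatorname{tr}(XE_a)]^2\operatorname{tr}(E_a^2\overline W)=\operatorname{tr}(X^2\overline W)$. Cauchy–Schwarz therefore gives, for all Hermitian $X$ simultaneously,
$$|\operatorname{tr}X(W-\overline W)|\le\zeta\sqrt{\operatorname{tr}(X^2\overline W)}.\tag{8}$$

**Step 3: the output.** The matrix $\tilde\rho=(W-bI)/(m\Delta)$ has trace one and mean $\rho$. Write $\tilde\rho=\tilde\rho_+-\tilde\rho_-$ for its positive and negative parts. The collector prepares $\rho'=\tilde\rho_+/\operatorname{tr}\tilde\rho_+$. Since $\|\rho'-\tilde\rho\|_1=2\operatorname{tr}\tilde\rho_-$,
$$T(\mathbb E\rho',\rho)\le\mathbb E\operatorname{tr}\tilde\rho_-.$$

Suppose that $\tilde\rho_-\ne0$, and let $\Pi$ project onto its support. Put $x=\operatorname{tr}(\Pi W)$, $y_0=b\operatorname{tr}\Pi$ and $y=\operatorname{tr}(\Pi\overline W)$. Then $0\le x\le y_0\le y$, and (8) gives $(y-x)/\sqrt y\le\zeta$. This ratio increases with $y$, so
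$$m\Delta\operatorname{tr}\tilde\rho_-=y_0-x\le\zeta\sqrt{y_0}\le\zeta\sqrt{bN}.$$
Taking expectations proves the first bound. For $k=k^*$ and $m\ge N\gamma$, Lemma 4 gives $b\le3m/\gamma$, and the bound is at most $4\sqrt6\sqrt{N^3/(ms)}$.

For Remark 1, apply (8) with $X$ the sign of $W-\overline W$. This gives
$$\mathbb E\|\tilde\rho-\rho\|_1\le\frac{\sqrt{2N^2(mk+N^2)}}{m\Delta}.$$
If $\gamma\le N$ and $m\ge m_0$, then $mk^*+N^2\le3mN/\gamma$, so the right side is at most $10R$. Hence $\mathbb E\,T(\rho',\rho)\le15R$. ∎

### A.8 Proof of Theorem 3

*Proof.* The first inequality is Theorem 1, and the second follows from $1-F\le2T$. For $m\ge m_0$, the third is Theorem 2. For $m<m_0$, the collector forwards one report $\mathcal N_1(\rho)$, whose trace distance from $\rho$ is at most $(N-1)/(\gamma+N-1)\le R$. ∎

### A.9 Proof of Theorem 4

*Proof.* By adding ignored users, we may assume $m\ge N^2$. Take $d$ and $\pi$ as in Lemma 5, so that $\|\pi\|\le1/d$.

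For depolarizing noise, put $D=(I+(\gamma-1)\rho_Y^{\mathsf T})^{-1/2}\le I$. The construction in A.2, with $\mathcal C_\ell=\mathcal N_1$, gives
$$K_\ell=(\gamma-1)(I\otimes D)\Big(\sum_aE_a\otimes E_a^{\mathsf T}-P\otimes\pi^{\mathsf T}\Big)(I\otimes D).$$
The sum over $a$ is $d$ times a rank-one projector. Hence $-(\gamma-1)P/d\le K_\ell\le(\gamma-1)dP$. As in A.6, we may take $\beta=(\gamma-1)(d-1/d)$ and $H=m(\gamma-1)^2$.

For classical messages, $K_\ell$ is block diagonal with respect to a basis of $B_\ell$. By (3) and (4), each block is a Hermitian matrix on $V$ of norm at most $\gamma-1$. We may take $\beta=0$ and the same $H$.

In both cases $H+\beta^2\le2m(\gamma-1)^2\le8m\varepsilon^2$, and Lemma 5 gives the lower bound.

For the upper bound, use Theorem 2 with $k=1$, where $p\le1/N$ and $\Delta\ge\varepsilon/(2N)$. If $m\ge N^2$, this gives $T(\mathcal A)\le4N^2/(\varepsilon\sqrt m)$. Otherwise that quantity exceeds one. ∎

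### A.10 Proof of Theorem 5

*Proof.* Put $x=m\varepsilon^2/N^3$. The claim is trivial if $x\ge1$. If $x<N^{-2}$, add ignored users until $N^{-2}\le x\le2N^{-2}$. It thus suffices to prove the bound $Cx^{1/10}$ for $N^{-2}\le x\le1$. Set $r=\lfloor Nx^{2/5}\rfloor$, so that $1\le r\le N$ and $r^3\le m$.

**Step 1: a pointwise inequality.** Apply Lemma 2 with $V=\mathcal H$, $\pi=I/N$ and $Y=ZZ^\dagger$. Here $Z$ is an $N\times r$ matrix with columns $|Z_j\rangle$ and $u:=1-\|Z\|_2^2>0$. Let $\partial_{ij}$ and $\bar\partial_{ij}$ be the derivatives in $Z_{ij}$ and $\bar Z_{ij}$. Then
$$\partial_{ij}Y=|i\rangle\langle Z_j|,\qquad\bar\partial_{ij}Y=|Z_j\rangle\langle i|,\qquad\sum_i\partial_{ij'}\bar\partial_{ij}Y=\delta_{jj'}I.$$
Adding a multiple of $I$ to $Y$ does not change $\rho_Y$, so the last expression contributes nothing in the chain rule.

Use Lemma 2(a) with $O=Y$, together with $\sum_aE_a\otimes E_a=\sum_{i,k}|i\rangle\langle k|\otimes|k\rangle\langle i|$. This gives
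$$\operatorname{tr}(\xi KY)=\sum_{i,j}\langle Z_j|\bar\partial_{ij}\omega|i\rangle,\qquad\sum_{\ell\ne\ell'}\operatorname{tr}(\xi YK_\ell K_{\ell'}Y)=\sum_{i,j,j'}\langle Z_j|\partial_{ij'}\bar\partial_{ij}\omega|Z_{j'}\rangle.$$
For $L=KY+rI$, the product rule and $\operatorname{tr}\omega=1$ then yield
$$\operatorname{tr}(\xi L)=\sum_{i,j}\bar\partial_{ij}(Z^\dagger\omega)_{ji},$$
$$\operatorname{tr}(\xi L^\dagger L)=\sum_{i,j,j'}\partial_{ij'}\bar\partial_{ij}(Z^\dagger\omega Z)_{jj'}+\sum_\ell\operatorname{tr}(\xi YK_\ell^2Y).$$

Apply Lemmas 2(b) and 3 on the range of $Z$, which has dimension at most $r$. Since $r^3\le m$, the last sum is at most $4mN(\gamma-1)^2\|Y\|^2$. We also have $|\operatorname{tr}(\xi L)|^2\le\operatorname{tr}(\xi L^\dagger L)$.

**Step 2: averaging.** Draw $Z$ with density proportional to $u^N$ on the unit ball. Equivalently, $Z=G/\sqrt{\|G\|_2^2+\Gamma}$, where $G$ is standard complex Gaussian and $\Gamma$ is an independent Gamma variable of shape $N+1$. Let $\Sigma=Z^\dagger Z/u=G^\dagger G/\Gamma$.

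The density and its gradient vanish on the boundary. Integration by parts and Jensen's inequality therefore give
$$\Big(N\,\mathbb E\frac{\operatorname{tr}(Y\omega)}u\Big)^2\le N\,\mathbb E\operatorname{tr}\Big[\big((N-1)\Sigma-NI\big)\frac{Z^\dagger\omega Z}u\Big]+4mN(\gamma-1)^2\,\mathbb E\|Y\|^2.\tag{9}$$

We need three estimates:

- From (G2), $\mathbb E(N/\Gamma)=1$ and $\mathbb E(N/\Gamma)^2=N/(N-1)$, we get $\mathbb E\|\Sigma-I\|^2\le Cr/N$.
- Since $Z$ is independent of $\|G\|_2^2+\Gamma$, we get $\mathbb E\|Y\|^2=\mathbb E\|G\|^4/\mathbb E(\|G\|_2^2+\Gamma)^2\le C/r^2$.
- Finally, $\mathbb Eu=(N+1)/(Nr+N+1)\le2/r$.

Let $\Pi$ project onto the range of $Z$. Almost surely $\|Y/u-\Pi\|=\|\Sigma-I\|$. Also, $\|Z^\dagger\omega Z/u\|_1\le\|\Sigma\|$, so the first term on the right of (9) is at most $CN^2\sqrt{r/N}$. It follows that
$$\mathbb E[\operatorname{tr}(\Pi\omega)+u]\le C\Big(\frac rN\Big)^{1/4}+C\frac{N\sqrt x}r+\frac2r\le Cx^{1/10},$$
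where the last step uses $r\ge Nx^{2/5}/2$ and $\sqrt x\ge1/N$.

**Step 3: the utilities.** Choose $Z$ with $\operatorname{tr}(\Pi\omega)+u\le Cx^{1/10}$. Since $\operatorname{tr}(\Pi\rho_Y)\ge1-u$, measuring $\Pi$ gives
$$1-T(\omega,\rho_Y)\le\operatorname{tr}(\Pi\omega)+u.$$
By (1), the same measurement gives $F(\omega,\rho_Y)\le2[\operatorname{tr}(\Pi\omega)+u]$. Both utilities are therefore at most $Cx^{1/10}$. ∎
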